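# Data-driven estimation of conditional tails – attaining the oracle choice of bandwidth and threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of a conditional tail index depend on a bandwidth and on a number of extreme observations. Their usual benchmark is an oracle, which knows the tail index and picks the pair with the smallest integrated squared error on the sample at hand. We construct a data-driven rule whose error, divided by that of the oracle, tends to one almost surely. The rule estimates neither a second order parameter nor a derivative. For the kernel Hill estimator with covariates in a cube, the result holds for every non-constant tail index, under Lipschitz conditions and a uniform von Mises second order condition. It extends to jackknife bias corrections with a fixed weight, under a condition on the bias that they leave. The pairs range over a grid of polynomial size that keeps a slowly growing distance from the inconsistent choices. The central step is a proof that the oracle cannot gain a power of the sample size by letting the smoothing bias cancel the tail bias.

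**Keywords:** conditional tail index, bandwidth selection, threshold selection, cross-validation, asymptotic optimality.

## 1 Introduction

Estimating a tail index requires a decision on where the tail begins, and the result can depend heavily on it; Belzile and Davison (2026) review the many proposals. When the response $Y$ is observed together with a random covariate $X$, one must also decide which covariate values count as close. This paper is about making both decisions from the data.

We work with the conditional Pareto-type model
$$\bar F(y;x):=\mathbb P(Y>y\mid X=x)=y^{-1/\gamma(x)}\ell(y;x),\tag{1}$$
where $\gamma(x)>0$ and $\ell(\cdot;x)$ is slowly varying. Goegebeur *et al.* (2012) build estimators $\hat\gamma_{h,k}(x)$ from the $k$ largest responses whose covariates lie within distance $h$ of $x$, and correct their bias by a generalized jackknife. Following Daouia *et al.* (2011), they judge a choice of $(h,k)$ against the oracle
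$$(h_o,k_o):=\arg\min_{h,k}\Delta(\hat\gamma_{h,k}).\tag{2}$$
Here $\Delta^2(f)$ is the average of $(f-\gamma)^2$ over the covariate space, which they evaluate on a grid and we take as an integral. Their practical rule cross-validates the conditional distribution function to get $h$, and then looks for a range of $k$ where the estimates are stable. For the uncorrected estimator, its squared error in their experiment is about 3.5 times that of the oracle.

Without covariates, the choice of $k$ has a developed theory. Drees and Kaufmann (1998) and Danielsson *et al.* (2001) estimate the minimizer of the asymptotic mean squared error. Adaptive risk bounds are due to Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer *et al.* (2025). With covariates, selection procedures have been proposed by Gardes and Stupfler (2014) and Durrieu *et al.* (2015), among others, and Li and Peng (2026) give rules of thumb. The cross-validation bounds of Aghbalou *et al.* (2022) concern a given extreme region and leave the threshold bias aside. In density estimation and ordinary regression, cross-validation is asymptotically as good as the oracle (Stone, 1984; Härdle and Marron, 1985). We know of no such theorem for conditional tails.

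Our aim is to supply one. We construct $(\hat h,\hat k)$ such that
$$\Delta(\hat\gamma_{\hat h,\hat k})\big/\Delta(\hat\gamma_{h_o,k_o})\to1\quad\text{almost surely},\tag{3}$$
where both estimators use the whole sample. The grid of pairs has polynomial size, and $1/h$, $k$ and $nh^p/k$ must exceed every power of $\ln n$, with $p$ the dimension of $X$. For the kernel Hill estimator and the error over the whole covariate cube, we need Lipschitz conditions, a uniform von Mises second order condition, and a non-constant $\gamma$. Bias corrections with a fixed weight, and errors over part of the cube, are covered under the additional conditions $(\mathcal B)$ and $(\mathcal M)$ below.

There are two obstacles. First, no fixed scoring function elicits a tail index (Brehmer and Strokorb, 2019), so validation needs a threshold of its own. We use all thresholds in turn, from the highest down. This ranks the candidates with nearly the precision $n^{-1/(2+1/\beta)}$ that Hall and Welsh (1984) found for a single tail index, where $\beta$ is the decay exponent of the bias.

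Second, this precision is enough only if the oracle is less precise. That does not follow from asymptotic normality or from minimax bounds, since the oracle knows $\gamma$ and may play the smoothing bias against the tail bias. We prove that, under the conditions above, its error is at least $n^{-1/(2+1/\beta+p/2)-o(1)}$. The term $p/2$ gives (3).

Section 2 introduces the estimators, the conditions and the selection rule. Section 3 analyzes the oracle and contains the main result, Theorem 4. Section 4 treats the Burr model of Goegebeur *et al.* (2012). All proofs are in the appendix.

## 2 Construction of the selection rule and asymptotic properties

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in S\times(0,\infty)$, where $S:=[0,1]^p$ and $\bar F(\cdot;x)$ is continuous and satisfies (1). Put $Z_i:=\ln Y_i$. Fix a product of closed intervals $D\subset S$ with non-empty interior, and let
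$$\|f\|^2:=\frac1{|D|}\int_Df^2(x)\,dx,\qquad\Delta(f):=\|f-\gamma\|.$$
With $K_h(x):=h^{-p}K(x/h)$, define
$$T_t(x,v):=\frac1{n\,t!}\sum_{i=1}^nK_h(x-X_i)(Z_i-v)^t\,\mathbf 1\{Z_i>v\},\qquad t=0,1,2.$$
Let $\hat u(x)$ be the $(k+1)$-th largest $Z_i$ with $X_i$ in the ball $B(x,h)$. For a fixed weight $\alpha\in\mathbb R$ we study
$$\hat\gamma_{h,k}(x):=\alpha\,\frac{T_1(x,\hat u(x))}{T_0(x,\hat u(x))}+(1-\alpha)\,\frac{T_2(x,\hat u(x))}{T_1(x,\hat u(x))}.\tag{4}$$
The weight $\alpha=1$ gives the kernel Hill estimator. The weight $\alpha=1/\rho^*$ gives the bias correction that Goegebeur *et al.* (2012) implement for a postulated second order parameter $\rho^*<0$. Undefined quantities may be given arbitrary values; this will not affect the results.

Let $d$ be the Euclidean distance. The first three conditions are versions of theirs.

$(\mathcal G)$ *$X$ has a positive Lipschitz density $g$ on $S$.*

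$(\mathcal F)$ *For some $c_F>0$ and $y_0>1$, $\;|\ln\bar F(y;x)/\ln\bar F(y;z)-1|\le c_F\,d(x,z)$ for all $y\ge y_0$ and $x,z\in S$.*

$(\mathcal K)$ *$K$ is a bounded density that vanishes outside the unit ball and is a non-increasing function of the distance to the origin.*

The tail is most easily described on the logarithmic scale. Put $H_0(u;x):=\bar F(e^u;x)$ and $H_{-1}:=-\partial_uH_0$, and for $t=-1,0,1$ let
$$H_{t+1}(u;x)=\int_u^\infty H_t(v;x)\,dv,\qquad b_t(u;x):=\frac{H_{t+1}(u;x)}{H_t(u;x)}-\gamma(x).$$
Then $b:=b_{-1}$ is the von Mises function, and
$$b_*:=\alpha b_0+(1-\alpha)b_1$$
is the bias that (4) would have at the threshold $e^u$ if there were no smoothing.

**Second order condition** $(\mathcal R_2)$: *For some $u_0\ge\ln y_0$, the function $b$ is well defined, continuous and nowhere zero on $[u_0,\infty)\times S$. There is a continuous function $\rho<0$ such that, as $u\to\infty$,*
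$$b(u+s;x)/b(u;x)\to e^{s\rho(x)/\gamma(x)}\quad\text{uniformly in }x\in S,\ s\in[0,1].$$

**Lemma 1** *Assume $(\mathcal G)$, $(\mathcal F)$ and $(\mathcal R_2)$. Then $\gamma$ is Lipschitz, and*
$$g(x)H_0(u;x)=m(x)\,e^{-u/\gamma(x)}\,(1+r(u;x))$$
*with $m$ bounded away from zero and infinity. Uniformly in $x$, as $u\to\infty$,*
$$\frac{\ln|b|}u\to\frac\rho\gamma,\qquad\frac rb\to\frac1{\gamma\rho},\qquad\frac{b_t}b\to\frac1{(1-\rho)^{t+1}},\qquad\frac{b_*}b\to\frac{1-\alpha\rho}{(1-\rho)^2}.$$

The next condition concerns the bias $b_*$.

$(\mathcal B)$ *One of the following holds.*

*(a) $\alpha\rho(x)\ne1$ for all $x\in S$.*

*(b) For large $u$ and all $x,z\in S$, the sign of $b_*(u;x)$ does not depend on $(u,x)$, $\,b^2\le C|b_*|$, and $|\ln(b(u;x)/b(u;z))|\le Cu\,d(x,z)$. Moreover, for a continuous function $\beta>0$,*
$$u^{-1}\ln|b_*(u;x)|\to-\beta(x)/\gamma(x)\quad\text{uniformly in }x.\tag{5}$$

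Case (a) is automatic for $\alpha\ge0$, and so for the kernel Hill estimator. By Lemma 1, it implies that $b_*$ eventually has one sign, that $b^2=o(|b_*|)$, and that (5) holds with $\beta=-\rho$. Case (b) is a third order condition, meant for a correction that uses the true $\rho$. In both cases we write $\beta_D:=\min_D\beta$.

We now describe the rule. Its input is a finite family of candidate functions on $D$ and a validation sample of size $\lfloor n/\ln n\rfloor$. A value $a>0$ is scored against a log-excess $E$ by
$$\Psi(E,a):=\alpha(E-a)^2+(1-\alpha)(2Ea-E^2\ln a).$$
The two terms are scores for the two ratios of expectations that appear in (4) (see Gneiting, 2011). Giving them the jackknife weights makes the validation as accurate as the estimator. The rule is as follows.

1. Cut $D$ into $N:=\lceil\ln^4n\rceil^p$ congruent cells by dividing every side equally. Initially all candidates are alive.
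2. For $j=0,1,2,\dots$, as long as every cell contains more than $2^j$ validation points:
   - keep the $2^j$ points with the largest $Z_i$ in each cell, and let $E_i$ be the excess of $Z_i$ over the $(2^j+1)$-th largest value in its cell;
   - let $\mathrm{CV}_j(f)$ be the average of $\Psi(E_i,f(X_i))$ over the kept points, and let the leader $f_j$ minimize it among the candidates still alive;
   - with $\eta_j:=(2^jN)^{-1/2}\ln^2n$, discard every $f$ for which
   $$\mathrm{CV}_j(f)-\mathrm{CV}_j(f_j)>\eta_j\|f-f_j\|+\eta_j^2.$$
3. Return any survivor.

A leader is never discarded in its own round, so a survivor exists. The late rounds use thresholds that are far too low, but by then only good candidates remain. The rule combines the races of Maron and Moore (1994) with the principle of Lepski (1990). Holding out a vanishing fraction of the data is a standard device (van der Vaart *et al.*, 2006).

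We say that a statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A>0$. It then holds almost surely for all large $n$.

**Theorem 1** *Assume $(\mathcal G)$, $(\mathcal F)$, $(\mathcal R_2)$ and $(\mathcal B)$, and fix $A_0,\varepsilon>0$. Consider at most $n^{A_0}$ non-random candidates $f$, each with $\sup_D|f-\gamma|\le\ln^{-2}n$. Then w.o.p., uniformly over such families, every survivor $\hat f$ satisfies*
$$\Delta(\hat f)\le\Big(1+\frac C{\ln n}\Big)\min_f\Delta(f)+n^{-1/(2+1/\beta_D)+\varepsilon}.$$

## 3 Oracle choice of $h$ and $k$

Let $\kappa_n=n^{o(1)}$ grow faster than every power of $\ln n$; an example is $\exp((\ln\ln n)^2)$. Let $\mathcal A_n$ be a non-empty set of polynomially many pairs $(h,k)$ with
$$h\le1/\kappa_n,\qquad k\ge\kappa_n,\qquad\tau:=k/(nh^p)\le1/\kappa_n.\tag{6}$$
These are the usual requirements $h\to0$, $k\to\infty$ and $\tau\to0$, with a small margin. For large $n$ they admit $h=n^{-a}$ and $k=\lceil n^c\rceil$ whenever $a>0$ and $0<c<1-ap$. The oracle (2) is taken over $\mathcal A_n$.

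Put $n':=n-\lfloor n/\ln n\rfloor$. Let $\tilde\gamma_{h,k}$ be the estimator (4) computed from the first $n'$ observations, with $\lceil kn'/n\rceil$ in place of $k$. We apply the rule of Section 2 to these candidates, validating on the remaining observations, and call the selected pair $(\hat h,\hat k)$. The final estimator $\hat\gamma_{\hat h,\hat k}$ is computed from all $n$ observations.

We first show that the realized errors are essentially non-random, as Marron and Härdle (1986) did for ordinary kernel estimators. Define $u(x)$ by $\mathbb P(X\in B(x,h),\,Z>u(x))=k/n$, and put
$$\mu_t(x,v):=\int_SK_h(x-z)g(z)H_t(v;z)\,dz,\qquad\gamma_t(x,v):=\frac{\mu_{t+1}(x,v)}{\mu_t(x,v)}.$$
For $t\ge0$ we have $\mu_t=\mathbb ET_t$, so the total bias of (4) is
$$e_{h,k}(x):=\alpha\gamma_0(x,u(x))+(1-\alpha)\gamma_1(x,u(x))-\gamma(x).$$

**Theorem 2** *Assume $(\mathcal G)$, $(\mathcal F)$, $(\mathcal K)$ and $(\mathcal R_2)$. There are non-random numbers $V_{h,k}$, bounded away from zero and infinity, such that w.o.p., uniformly over $\mathcal A_n$,*
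$$\Delta^2(\hat\gamma_{h,k})=\Big(\|e_{h,k}\|^2+\frac{V_{h,k}}k\Big)\Big(1+O\Big(\frac1{\ln n}\Big)\Big).$$
*The same holds for $\Delta^2(\tilde\gamma_{h,k})$, and w.o.p. $\sup_S|\tilde\gamma_{h,k}-\gamma|\le\ln^{-2}n$ throughout $\mathcal A_n$.*

The bias $e_{h,k}$ has a smoothing part and a tail part, and the oracle controls their sizes separately. To show that they cannot cancel we use one more condition. Let $\partial D$ be the boundary of $D$ relative to $S$, which is empty when $D=S$.

$(\mathcal M)$ *$\gamma$ is not constant on $D$. If $b_*$ is eventually negative, then $\max_D\gamma$ is not attained on $\partial D$.*

**Theorem 3** *Assume $(\mathcal G)$, $(\mathcal F)$, $(\mathcal K)$, $(\mathcal R_2)$, $(\mathcal B)$ and $(\mathcal M)$, and let $\varepsilon>0$. There is a $c>0$ such that, for large $n$ and all $(h,k)\in\mathcal A_n$,*
$$\|e_{h,k}\|\ge c\,(\ln n)^{-p-2}\,\big(h^2+\tau^{\beta_D+\varepsilon}\big).\tag{7}$$
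*Consequently $\Delta(\hat\gamma_{h_o,k_o})\ge n^{-1/(2+1/\beta_D+p/2)-\varepsilon}$ w.o.p.*

The mechanism is as follows. The threshold is constant over a window, so the exceedances favor covariates with heavier tails; Yang (2025) studies this tilt for a global threshold. The tilt makes the smoothing bias positive on average, so it cannot offset a positive tail bias. Near a maximum of $\gamma$, smoothing pulls the estimate down, so it cannot offset a negative one either. The proof makes both statements quantitative for a merely Lipschitz $\gamma$.

We can now state the main result.

**Theorem 4** *Assume $(\mathcal G)$, $(\mathcal F)$, $(\mathcal K)$, $(\mathcal R_2)$, $(\mathcal B)$ and $(\mathcal M)$. Then w.o.p., and hence almost surely for all large $n$,*
$$1\le\frac{\Delta(\hat\gamma_{\hat h,\hat k})}{\min_{(h,k)\in\mathcal A_n}\Delta(\hat\gamma_{h,k})}\le1+\frac C{\ln n}.$$
*For the kernel Hill estimator and $D=S$, conditions $(\mathcal B)$ and $(\mathcal M)$ require only that $\gamma$ is not constant.*

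The rule can also decide whether to correct the bias, and with which postulated $\rho^*$.

**Corollary 1** *Let $\alpha$ range over a finite set, each member of which satisfies the conditions of Theorem 4. Apply the rule to all triples $(h,k,\alpha)$, with the score $(E-a)^2$. Suppose that $p\min_D|\rho|>1$, or that every weight falls under $(\mathcal B)$(a). Then the conclusion of Theorem 4 holds with the minimum taken over all triples.*

## 4 Results for the Burr model

In the experiment of Goegebeur *et al.* (2012), $X$ is uniform on $[0,1]$, $\bar F(y;x)=(1+y^{1/\gamma(x)})^{-1}$, and
$$\gamma(x)=\tfrac12\big(\tfrac1{10}+\sin\pi x\big)\big(\tfrac{11}{10}-\tfrac12e^{-64(x-1/2)^2}\big).$$
Take $D=[0.1,0.9]$ and any kernel satisfying $(\mathcal K)$, such as their bi-quadratic one. Conditions $(\mathcal G)$ and $(\mathcal F)$ are immediate, and $(\mathcal M)$ holds because $\gamma(0.1)=\gamma(0.9)<0.23<\gamma(0.5)$.

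With $s:=e^{-u/\gamma}$ we have $H_t=\gamma^t\sum_{j\ge1}(-1)^{j-1}j^{-t}s^j$. Hence $m=1$ and $b=\gamma s$, so $(\mathcal R_2)$ holds with $\rho=-1$. Also
$$b_*=\gamma\Big(\frac{1+\alpha}4\,s-\frac{7+5\alpha}{72}\,s^2+O(s^3)\Big).$$
Thus $(\mathcal B)$(a) holds for $\alpha\ne-1$. For the exact correction $\alpha=-1$ we get $b_*\sim-\gamma s^2/36$, so $(\mathcal B)$(b) holds with $\beta=2$. Theorem 4 therefore applies to every weight. In particular it covers the four fixed-weight estimators in their Table 1, which have $\alpha=1,-1,-1/2,-1/5$.

For $\alpha>-1$ the rule also recovers the oracle's parameters.

**Corollary 2** *In this model let $\alpha>-1$, and let $\mathcal A_n$ consist of all pairs satisfying (6) with $nh\in\mathbb N$. Almost surely $\hat h/h_o\to1$, $\hat k/k_o\to1$, and*
$$\hat h\asymp n^{-1/7}(\ln n)^{-3/7},\qquad\hat k\asymp n^{4/7}(\ln n)^{-2/7},\qquad\Delta(\hat\gamma_{\hat h,\hat k})\asymp n^{-2/7}(\ln n)^{1/7}.$$
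*Pairs in $\mathcal A_n$ with $h\asymp n^{-1/5}$ have an error of order at least $n^{-4/15}$.*

So a bandwidth of the order usually used for the body of a conditional distribution loses a power of $n$, however $k$ is chosen in (6).

These results are asymptotic. The powers of $\ln n$ in the rule were chosen to keep the proofs short and would need calibration at moderate sample sizes; we report no simulations. The estimator with a plug-in $\hat\rho(x)$ is not covered.

## Appendix: Proofs

The constants $c,C>0$ may change from line to line, and $n$ is large. All order symbols are uniform in $x$ and in $(h,k)\in\mathcal A_n$. By Lemma 1, $Z$ and its excesses over high thresholds have uniformly exponential tails. We may therefore truncate them at $\ln^2n$ when applying exponential inequalities. This changes nothing w.o.p., and changes expectations by $O(n^{-A})$ for every $A$.

We use two published inequalities. Let $U_1,\dots,U_n$ be i.i.d., and let $W:=\sup_\varphi|\sum_i(\varphi(U_i)-\mathbb E\varphi(U_i))|$ over a measurable class with $|\varphi|\le M$ and $n\operatorname{Var}\varphi(U_1)\le\sigma^2$. Talagrand's inequality (Massart, 2000, Theorem 4) states that for $0<\epsilon\le1$ and $s>0$, with probability at least $1-2e^{-s}$,
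$$|W-\mathbb EW|\le\epsilon\,\mathbb EW+C(\sigma\sqrt s+Ms/\epsilon).\tag{8}$$
Suppose also that the class is of VC type: for fixed $A_1,A_2$, its covering numbers at radius $\epsilon M$ in every $L^2(Q)$ are at most $(A_1/\epsilon)^{A_2}$. Then $\mathbb EW\le C(\sigma+M)\ln n$ (Giné and Guillou, 2001, Proposition 2.1), and so
$$W\le(\sigma+M)\ln^2n\quad\text{w.o.p.}\tag{9}$$

### Proof of Lemma 1

Letting $y\to\infty$ in $(\mathcal F)$ gives $|\gamma(z)/\gamma(x)-1|\le c_Fd(x,z)$. So $\gamma$ is Lipschitz and bounded away from zero.

The function $\ln|b|$ is bounded on compact sets. Iterating $(\mathcal R_2)$ over unit steps therefore gives the first limit. It also extends $(\mathcal R_2)$ to bounded sets of $s\ge0$, and shows that $|b(u+s;x)|\le Ce^{-cs}|b(u;x)|$ for large $u$.

Next, $\partial_u\ln(e^{u/\gamma}H_0)=b/(\gamma(\gamma+b))$ is integrable on $[u_0,\infty)$, uniformly in $x$, and $H_0(u_0;x)\asymp1$ by $(\mathcal F)$. Hence $ge^{u/\gamma}H_0$ has a limit $m\asymp1$, and
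$$\ln(1+r(u))=-\int_u^\infty\frac{b(v)\,dv}{\gamma(\gamma+b(v))}\sim\frac{b(u)}{\gamma\rho}.$$

Finally, integrating $H_t=(\gamma+b_{t-1})H_{t-1}$ gives
$$b_t(u)=\int_0^\infty b_{t-1}(u+s)\,\frac{H_{t-1}(u+s)}{H_t(u)}\,ds.$$
The ratio in the integrand is bounded and tends to $e^{-s/\gamma}/\gamma$. Dominated convergence, first for $t=0$ and then for $t=1$, gives $b_t\sim b_{t-1}/(1-\rho)$ uniformly in $x$. The limit of $b_*/b$ follows. ∎

We record a consequence of $(\mathcal F)$, $(\mathcal G)$ and Lemma 1. For large $u$,
$$g(z)H_0(u;z)=g(x)H_0(u;x)\exp\{O(u\,d(x,z))\}.\tag{10}$$

### Proof of Theorem 1

Fix $\beta'\in(0,\beta_D)$, and choose $j^*$ with $2^{j^*}\asymp n^{2\beta'/(2\beta'+1)}$. Then $\eta_{j^*}=n^{-\beta'/(2\beta'+1)+o(1)}$.

*The thresholds.* For a cell $I$, let $u_I$ be such that the expected number of validation points with $X\in I$ and $Z>u_I$ is $2^{j^*+1}$. Then $u_I\asymp\ln n$, and by (10), $H_0(u_I;x)=n^{-1/(2\beta'+1)+o(1)}$ on $I$. By Chernoff's bound, w.o.p. the rule reaches round $j^*$, and all thresholds used in $I$ up to that round lie in $[u_I,\ln^2n]$. At such thresholds, (5) and $b^2\le C|b_*|$ give
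$$|b_*|+b^2\le n^{-\beta_D/(2\beta'+1)+o(1)}=o(\eta_j),\qquad j\le j^*.\tag{11}$$

*One round.* Fix $j\le j^*$. Condition on the cells of the validation points and on the thresholds $\hat u_I\in[u_I,\ln^2n]$ of this round. The kept points, in random order within each cell, are then independent. Those in $I$ have the law of $(X,Z)$ given $X\in I$ and $Z>\hat u_I$. By (10), the average of their covariate laws has a density $\pi_j=|D|^{-1}(1+O(\ln^{-2}n))$ on $D$.

Given $X=x$, the excess satisfies $\mathbb EE=\gamma+b_0$ and $\mathbb EE^2=2(\gamma+b_0)(\gamma+b_1)$. Direct calculation gives
$$\tfrac12\partial_a\mathbb E\Psi(E,a)=(a-\gamma)\Big[1-(1-\alpha)\frac{a-\gamma-b_0-b_1}a\Big]-\Big[b_*+(1-\alpha)\frac{b_0b_1}a\Big].$$
Let $\Phi_j(a;x)$ be twice the integral of the first term from $\gamma(x)$ to $a$. For $|a-\gamma|\le\ln^{-2}n$, it equals $(a-\gamma)^2(1+O(\ln^{-2}n))$. Thus every candidate satisfies
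$$\Delta_j^2(f):=\int_D\Phi_j(f(x);x)\,\pi_j(x)\,dx=\Delta^2(f)\,(1+O(\ln^{-2}n)).\tag{12}$$
By (11), the conditional mean of $\mathrm{CV}_j(f)-\mathrm{CV}_j(f')$ is
$$\Delta_j^2(f)-\Delta_j^2(f')+o(\eta_j)\|f-f'\|.$$

On the range of the candidates, $|\Psi(E,a)-\Psi(E,a')|\le C(1+E^2)|a-a'|$. The $q:=2^jN$ summands of $\mathrm{CV}_j(f)-\mathrm{CV}_j(f')$ therefore have average variance at most $C\|f-f'\|^2$. After truncation they are bounded by $C\ln^2n$. Bernstein's inequality shows that w.o.p. their average differs from its mean by at most
$$C\|f-f'\|\,q^{-1/2}(\ln n)^{3/4}+Cq^{-1}(\ln n)^{7/2}.$$
By a union bound, w.o.p., for all $j\le j^*$ and all candidates $f,f'$,
$$\big|\mathrm{CV}_j(f)-\mathrm{CV}_j(f')-\Delta_j^2(f)+\Delta_j^2(f')\big|\le\eta_j\|f-f'\|+\eta_j^2.\tag{13}$$

*The race.* Let $f_j^*$ minimize $\Delta_j$ among the candidates alive at the start of round $j\le j^*$. By (13) it survives that round. By (12), the smallest $\Delta$ among living candidates thus grows by at most a factor $1+O(\ln^{-2}n)$ per round. Since $j^*=O(\ln n)$,
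$$\Delta(f^*_{j^*})\le(1+C/\ln n)\min_f\Delta(f).$$

Now take $j=j^*$ and $\eta=\eta_j$. Every final survivor $\hat f$ survives this round. Put $a_1:=\Delta_j(f_j^*)$, $a_2:=\Delta_j(f_j)$ and $a_3:=\Delta_j(\hat f)$. We have $\|f-f'\|\le2\Delta_j(f)+2\Delta_j(f')$, so (13) and the definition of the rule give
$$a_2^2-a_1^2\le2\eta(a_1+a_2)+\eta^2,\qquad a_3^2-a_2^2\le4\eta(a_2+a_3)+2\eta^2.$$
Hence $a_2\le a_1+3\eta$ and $a_3\le a_2+6\eta$. Applying (12) and taking $\beta'$ close to $\beta_D$ completes the proof. ∎

### Proof of Theorem 2

Put $L:=\ln(1/\tau)$, so that $\ln\kappa_n\le L\le\ln n$ and $hL\to0$. By Lemma 1,
$$u(x)=\gamma(x)L+O(1).$$
Moreover, $H_t(v;z)\asymp\tau$ and $\mu_t(x,v)\asymp\tau$ for $z\in B(x,h)\cap S$ and $|v-u(x)|\le1$. We treat both estimators at once by using a sample of size $\bar n\in\{n,n'\}$, with $\bar k:=\lceil k\bar n/n\rceil$. We write $u=u(x)$ and often omit $x$.

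*Linearization.* Consider the functions
$$K((x-X)/h)\,(Z-v)^t\,\mathbf 1\{v<Z\le\ln^2n\},\qquad x\in S,\quad|v-u(x)|\le1,$$
and the same functions with the indicator of the unit ball in place of $K$. The kernel factors form a class of VC type (Nolan and Pollard, 1987, Lemma 22). So do the other factors, which are monotone in $v$, and hence so do the products and their differences. We may apply (9) with $M=C\ln^4n$ and $\sigma^2=Ck$. This gives, w.o.p.,
$$\zeta_t:=T_t(u)-\mu_t(u)=O(\tau k^{-1/2}\ln^2n).$$
It also shows that the number of exceedances of $v$ in $B(x,h)$ is within $C\sqrt k\ln^2n$ of its mean. This mean is $\bar k+O(1)$ at $v=u$, and its logarithmic derivative lies in $[-C,-c]$. Hence $|\hat u-u|\le\epsilon_k:=k^{-1/2}\ln^3n$.

For the differences between the functions at $v$ and at $u$, with $|v-u|\le\epsilon_k$, we may take $\sigma^2=Ck\epsilon_k$. So (9) gives
$$T_t(\hat u)=\mu_t(\hat u)+\zeta_t+O(\tau k^{-3/4}\ln^4n).$$
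Since $\mu_t(\hat u)=\mu_t(u)(1+O(\epsilon_k))$, it follows that
$$\frac{T_{t+1}(\hat u)}{T_t(\hat u)}=\gamma_t(\hat u)+\frac{\zeta_{t+1}-\gamma_t(u)\zeta_t}{\mu_t(u)}+O(k^{-3/4}\ln^4n),\qquad t=0,1.$$

For $t=-1,0,1$ and $|v-u|\le1$, $\gamma_t(v)$ is a weighted average of $\gamma(z)+b_t(v;z)$ over the ball. It therefore equals $\gamma(x)+O(h+\tau^c)$. Thus the estimation error is $O(\kappa_n^{-c})$ uniformly in $x$, which proves the last claim of the theorem.

From $\partial_v\mu_t=-\mu_{t-1}$ we also get $\partial_v\gamma_t=\gamma_t/\gamma_{t-1}-1=O(\kappa_n^{-c})$. We may thus replace $\gamma_t(\hat u)$ by $\gamma_t(u)$. The error at $x$ is, w.o.p. and uniformly in $x$,
$$e_{h,k}(x)+\bar\xi(x)+O(\kappa_n^{-c}k^{-1/2}).\tag{14}$$
Here $\bar\xi$ is the average of the $\bar n$ independent centered functions
$$\xi_i(x):=K_h(x-X_i)\mathbf 1\{E_i>0\}\Big[\alpha\frac{E_i-\gamma_0}{\mu_0}+(1-\alpha)\frac{E_i^2/2-\gamma_1E_i}{\mu_1}\Big],$$
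where $E_i=Z_i-u(x)$, and $\gamma_t,\mu_t$ are evaluated at $(x,u(x))$.

*The variance.* The conditional moments of the excesses converge uniformly to those of the exponential law with mean $\gamma(x)$. Hence
$$\mathbb E\xi_1^2(x)\sim\gamma^2(x)\big(1+(1-\alpha)^2\big)\,\mu_0^{-2}\int_SK_h^2(x-z)g(z)H_0(u;z)\,dz\asymp\frac nk.\tag{15}$$
Put $V_{h,k}:=(k/n)\,\mathbb E\|\xi_1\|^2$. Then $V_{h,k}\asymp1$ and $\mathbb E\|\bar\xi\|^2=(n/\bar n)V_{h,k}/k$.

*Concentration.* The function $\xi_i$ vanishes outside $B(X_i,h)$. For $\|\phi\|\le1$, the Cauchy–Schwarz inequality therefore gives
$$\mathbb E\langle\phi,\xi_1\rangle^2\le Ch^p\int_D\phi^2(x)\,\mathbb E\xi_1^2(x)\,dx\le Ch^pn/k.$$
After truncation, $\|\xi_i\|/\bar n\le Ch^{p/2}k^{-1}\ln^4n=:M$. Apply (8) to $\|\bar\xi\|=\sup_{\|\phi\|\le1}\langle\phi,\bar\xi\rangle$, with $\sigma^2=Ch^p/k$, $\epsilon=h^{p/4}$ and $s=\ln^2n$. This gives
$$\|\bar\xi\|-\mathbb E\|\bar\xi\|=O(\kappa_n^{-c}k^{-1/2})\quad\text{w.o.p.}$$
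The truncated $\|\bar\xi\|$ is bounded by a power of $n$, so its standard deviation obeys the same bound. Therefore $\|\bar\xi\|^2=(1+O(\kappa_n^{-c}))\,\mathbb E\|\bar\xi\|^2$ w.o.p.

Bernstein's inequality, with the same $\sigma$ and $M$, gives $\langle e_{h,k},\bar\xi\rangle=O(\kappa_n^{-c})\|e_{h,k}\|k^{-1/2}$ w.o.p. We insert these bounds into (14), use $n/\bar n=1+O(1/\ln n)$, and take a union bound over $\mathcal A_n$. ∎

### Proof of Theorem 3

Write $e=e_{h,k}$ and keep the notation $L=\ln(1/\tau)$. For $d(x,z)\le h$, put
$$\delta:=\gamma(z)-\gamma(x)=O(h),\qquad\vartheta:=\frac{u(x)}{\gamma(x)\gamma(z)}\asymp L.$$
Then $e^{-u(x)/\gamma(z)}=e^{-u(x)/\gamma(x)}e^{\vartheta\delta}$.

*Step 1: expansion of the bias.* Let $P_x$ be the probability on $S$ with density proportional to $K_h(x-z)m(z)e^{\vartheta\delta}$, and write $P_x[\cdot]$ for its expectation. The functions $r$, $b$, $b_t$ and $b_*$ are evaluated at $(u(x);z)$. With $W_0:=1+r$ and $W_1:=(1+r)(\gamma(x)+\delta+b_0)$, Lemma 1 gives
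$$\gamma_t(x,u(x))-\gamma(x)=\frac{P_x[W_t(\delta+b_t)]}{P_x[W_t]}=P_x[\delta+b_t]+\frac{\operatorname{Cov}_{P_x}(W_t,\delta+b_t)}{P_x[W_t]}.$$
The last term is bounded by $C$ times the sum of the $P_x$-variances of $\delta$, $r$, $b_0$ and $b_1$.

The last three variances are $o(P_x[|b_*|])$. In case (a) this holds because they are $O(P_x[b^2])$. In case (b), $b(u(x);z)/b(u(x);x)\to1$ on the ball, so by Lemma 1 they are $o(P_x[b^2])$. As $b_*$ has one sign, we obtain
$$e(x)=P_x[\delta]+O(P_x[\delta^2])\pm\Lambda(x),\qquad\Lambda(x)=(1+o(1))\,P_x[|b_*|],\tag{16}$$
where $\pm$ is the sign of $b_*$.

*Step 2: integration against a test function.* On $S^2$ consider the symmetric measure $\nu(dx,dz):=K_h(x-z)m(x)m(z)\,dx\,dz$. Put
$$w(x):=m(x)\int_SK_h(x-z)m(z)e^{\vartheta\delta}\,dz\asymp1.$$
We have $\delta e^{\vartheta\delta}=\delta+\vartheta\delta^2(1+o(1))$, and $\delta$ is antisymmetric in $(x,z)$. For every $\phi$ with $0\le\phi\le\mathbf 1_D$, (16) therefore gives
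$$\int\phi we=-\frac12\iint(\phi(z)-\phi(x))\,\delta\,d\nu+\iint\phi(x)\,\theta\,\delta^2\,d\nu\pm\int\phi w\Lambda.\tag{17}$$
Here $\theta=\vartheta(1+o(1))+O(1)$ does not depend on $\phi$. Since $L\to\infty$, we have $c_1L\le\theta\le c_2L$ for some $c_1,c_2>0$. The left side of (17) is at most $C\|e\|$ in absolute value.

*Step 3: a Poincaré inequality.* We need the following standard fact. For a fixed box $D'\subset S$ with non-empty interior and every bounded $\psi$,
$$\iint_{D'\times D'}(\psi(z)-\psi(x))^2\,d\nu\ge ch^2\operatorname{Var}_{D'}\psi,\tag{18}$$
where the variance is taken under the uniform law on $D'$.

To verify it, cut $D'$ into $J^p$ congruent cells, with $J\asymp1/h$ so large that $K_h(x-z)\ge cJ^p$ whenever $x,z$ lie in equal or adjacent cells. The average within-cell variance is then at most $C$ times the left side of (18). The variance of the cell means $\bar\psi_i$ is at most $J^{2-p}\sum(\bar\psi_i-\bar\psi_j)^2$, where the sum runs over adjacent cells. For $p=1$ this is the Cauchy–Schwarz inequality, and the Efron–Stein inequality extends it to all $p$. By Jensen's inequality, this bound is at most $CJ^2$ times the left side of (18).

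*Step 4: positive tail bias.* For a small fixed $\epsilon>0$, let
$$\chi(x):=\min\{1,\,d(x,S\setminus D)/\epsilon\},$$
with $\chi=1$ if $D=S$. Choose $\epsilon$ so that $\gamma$ is not constant on the box $D':=\{\chi=1\}$.

Take $\phi=\chi^2$ in (17). The first term on the right is $O(h^2)$. By (18) applied to $\gamma$, the second lies between $cLh^2$ and $CLh^2$. Since $L\to\infty$,
$$\int\chi^2we=Q\pm\int\chi^2w\Lambda,\qquad cLh^2\le Q\le CLh^2.\tag{19}$$
If the sign is positive, this gives $h^2+\int\chi^2\Lambda\le C\|e\|$.

*Step 5: negative tail bias.* We use an exponential test function, as in proofs of maximum principles for elliptic equations. Put $\gamma^*:=\max_D\gamma$. By $(\mathcal M)$ we may take $\epsilon$ so small that $\gamma\le\gamma^*-\epsilon$ within distance $2\epsilon$ of $\partial D$. Let
$$\lambda:=2(c_2+1)L,\qquad\psi:=e^{\lambda(\gamma-\gamma^*)},\qquad\phi:=\chi^2\psi^2.$$
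Then
$$\phi(z)-\phi(x)=\phi(x)(e^{2\lambda\delta}-1)+\psi^2(z)\big(\chi^2(z)-\chi^2(x)\big).$$
As $\lambda h\to0$, we have $(e^{2\lambda\delta}-1)\delta\ge\lambda\delta^2$. The second term vanishes unless $z$ is within $2\epsilon$ of $\partial D$, so it is $O(he^{-2\lambda\epsilon})$. Dropping the negative last term of (17), we obtain
$$\int\phi we\le-L\iint\phi(x)\,\delta^2\,d\nu+Ch^2e^{-2\lambda\epsilon}.\tag{20}$$

The maximum $\gamma^*$ is attained in $D'$, and $\gamma$ is Lipschitz. So $\psi\ge1/2$ on a subset of $D'$ of measure at least $cL^{-p}$. Since $\gamma$ is not constant on $D'$, also $\psi\le1/4$ on a subset of measure at least $c$. Hence $\operatorname{Var}_{D'}\psi\ge cL^{-p}$. Using $|\psi(z)-\psi(x)|\le2\lambda\psi(x)|\delta|$ and (18), we find
$$\iint\phi(x)\,\delta^2\,d\nu\ge ch^2L^{-p-2}.$$
The last term of (20) is therefore negligible, and $\|e\|\ge ch^2L^{-p-1}$. Inserting this into (19) gives
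$$\int\chi^2\Lambda\le C\|e\|+CLh^2\le CL^{p+2}\|e\|.$$

*Step 6: conclusion.* For either sign we have shown that
$$h^2+\int\chi^2\Lambda\le C(\ln n)^{p+2}\|e\|.$$
By (5), $\Lambda(x)=\tau^{\beta(x)+o(1)}$. There is a fixed ball on which $\chi\ge c$ and $\beta<\beta_D+\varepsilon/2$. This proves (7).

Put $R:=C(\ln n)^{p+2}(\|e\|^2+V_{h,k}/k)^{1/2}$ with $C$ large. Then $k\ge R^{-2}$, $h\le R^{1/2}$ and $\tau\le R^{1/(\beta_D+\varepsilon)}$. Therefore
$$n=\frac k{\tau h^p}\ge R^{-(2+1/(\beta_D+\varepsilon)+p/2)}.$$
As $\varepsilon$ is arbitrary, Theorem 2 gives the second claim. ∎

### Proof of Theorem 4

Condition on the first $n'$ observations. By Theorem 2, w.o.p. the candidates $\tilde\gamma_{h,k}$ meet the requirement of Theorem 1. Theorem 2 also gives $\Delta(\hat\gamma_{h,k})/\Delta(\tilde\gamma_{h,k})=1+O(1/\ln n)$ w.o.p., uniformly over $\mathcal A_n$. Hence w.o.p.
$$\Delta(\hat\gamma_{\hat h,\hat k})\le\Big(1+\frac C{\ln n}\Big)\Delta(\hat\gamma_{h_o,k_o})+2n^{-1/(2+1/\beta_D)+\varepsilon}.$$
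For small $\varepsilon$, Theorem 3 shows that the last term is at most $n^{-c}\Delta(\hat\gamma_{h_o,k_o})$. ∎

### Proof of Corollary 1

Put $\rho_D:=\min_D|\rho|$. The quadratic score is $\Psi$ with $\alpha=1$, so Theorem 1 applies with $\rho_D$ in place of $\beta_D$. Theorems 2 and 3 apply to each weight separately. The proof of Theorem 4 then goes through, provided that $1/\beta_D+p/2>1/\rho_D$ for every weight.

In case (a) this holds because $\beta_D=\rho_D$. In case (b), the bound $b^2\le C|b_*|$ gives $\beta_D\le2\rho_D$, so $p\rho_D>1$ suffices. ∎

### Proof of Corollary 2

Here $m=1$, $\gamma$ is smooth, and the balls around points of $D$ lie in $S$. So $\int K_h(x-z)\delta\,dz=O(h^2)$. By (10), $H_0(u(x);z)\sim\tau/2$ on the ball. Thus (16) becomes
$$e(x)=Lh^2\Big(\frac{\gamma'(x)^2}{\gamma(x)}\int z^2K(z)\,dz+o(1)\Big)+\tau\Big(\frac{1+\alpha}8\,\gamma(x)+o(1)\Big).$$
Both leading functions are non-negative and not identically zero. By (15), $V_{h,k}$ tends to a positive constant. Theorem 2 now gives, almost surely and uniformly over $\mathcal A_n$,
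$$\Delta^2(\hat\gamma_{h,k})\sim C_1L^2h^4+C_2Lh^2\tau+C_3\tau^2+\frac{C_4}{n\tau h},\tag{21}$$
with positive constants $C_1,\dots,C_4$.

Let $r_n:=n^{-2/7}(\ln n)^{1/7}$. The right side of (21) is $O(r_n^2)$ exactly when $\tau\asymp r_n$ and $h\asymp(r_n/\ln n)^{1/2}$, and in that case $L\sim\frac27\ln n$. Write $\tau=r_ne^s$ and $h=(r_n/\ln n)^{1/2}e^t$. Then (21), divided by $r_n^2$, converges locally uniformly to a positive combination of $e^{4t}$, $e^{2t+s}$, $e^{2s}$ and $e^{-s-t}$.

This limit is strictly convex and has a unique minimizer, and the grid becomes dense in $(s,t)$. The rescaled oracle pair therefore converges to the minimizer, and by Theorem 4 so does the selected pair. This proves the first assertions.

If $h\asymp n^{-1/5}$, the last two terms of (21) add up to at least $cn^{-8/15}$ for every $\tau$. ∎
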